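# A phase transition for graphlet random features on block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanem, Keriven and Tremblay replace the isomorphism test of the graphlet kernel by $m$ random features, and approximate a Maximum Mean Discrepancy (MMD) up to an additive error. We study how far this guarantee can be sharpened for uniformly sampled $k$-graphlets of two fixed stochastic block models, as $k\to\infty$. For every bounded function of a Gaussian projection, the squared MMD is $O(k^{-\gamma})$. The exponent is explicit and optimal, and it is at least 3 when all expected degrees are equal, so the relevant error is relative. For Gaussian features of variance $\beta/k$ on equal-degree models, we find a threshold $\beta_*$ below which the limiting normalized kernel sees only the spectra. For two unbalanced two-community models with different spectra, and exact graphlet averages, any $m\to\infty$ gives vanishing relative error below $\beta_*$, whereas exponentially many features are needed above it.

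## 1. Introduction

Two graphs can be compared through the small subgraphs that they contain. The graphlet kernel [2] does so with histograms of subgraphs on $k$ nodes, each identified up to isomorphism. Ghanem, Keriven and Tremblay [1] avoid this identification by averaging $m$ Gaussian [3] or optical [4] random features over $s$ sampled subgraphs. Their Theorem 1 states that the squared distance between two such averages is within $O(m^{-1/2}+s^{-1/2})$ of a squared MMD. They test the method on stochastic block models (SBMs) with equal expected degrees, and leave the analysis of the MMD on SBMs open.

Several lines of work bear on this question. Classification of graphon models by fixed motif densities is analyzed in [5]. The MMD is known to lose power in high dimension [6], and Taylor expansions relate this loss to moments [7]. We use the same device in Theorem 1. The relative error of Fourier features is studied in [8, 9] for distances between points, whereas we compare distributions. Our Lemma 2 is a standard mean-field computation, familiar from the second moment method for SBMs [10, 11]. Its variational problem is an entropic Gromov–Wasserstein problem with free marginals, close to that of [12]. A different link between sampled submatrices and Gromov–Wasserstein distances appears in [13].

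This paper asks when the additive guarantee of [1] can be made relative on SBMs. We first find the exact order of the best achievable MMD, which shows why an additive error is too coarse for large $k$. We then locate a critical bandwidth at which, for unbalanced two-community models, the required number of features jumps from arbitrarily slow growth to $e^{\Theta(k)}$. Just above this bandwidth, there are pairs of models whose kernel embeddings become orthogonal while their random feature approximations become parallel. To our knowledge, neither the exponent nor the transition was known.

## 2. Background

### 2.1. Block models

A *block model* $U$ consists of a finite label set, a positive distribution $\mu$ on it, and a symmetric matrix $U(x,y)\in[0,1]$. A $k$-graphlet is drawn by choosing i.i.d. labels $x_1,\dots,x_k\sim\mu$ and joining each pair independently with probability $U(x_i,x_j)$. This is the law of the uniform sampler of [1] when the size of the SBM graph tends to infinity. We encode the graphlet by $a\in\{0,1\}^D$, where $D=\binom k2$, and denote its law by $P_U$.

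For a set $H$ of $|H|$ edges covering $v(H)$ nodes, let $t(H,U)=\mathbb E\prod_{ij\in H}U(x_i,x_j)$. Two models are *distinct* if $\Delta(H)=t(H,U)-t(H,V)$ is nonzero for some $H$.

The model is *$p$-regular*, with $0<p<1$, if $\sum_yU(x,y)\mu(y)=p$ for all $x$. We then write $\bar U=U-p$. The *spectrum* is the multiset of nonzero eigenvalues of $\bar U$ on $L^2(\mu)$.

A *two-community model* is a nonconstant $p$-regular model with two labels. It has the form $\bar U=\lambda\,g\otimes g$, where $g$ takes the values $\sqrt R$ and $-1/\sqrt R$ with probabilities $\frac1{1+R}$ and $\frac R{1+R}$. It is *balanced* if $R=1$ and *unbalanced* if $R>1$.

### 2.2. Graphlet random features

Let $\mathbf a\in\mathbb R^{k^2}$ be the flattened adjacency matrix. A *projection feature* is
$$\xi(a)=\rho(\mathbf W\mathbf a,b),\qquad |\rho|\le2,$$
where $\mathbf W\in\mathbb R^{\ell\times k^2}$ is standard Gaussian and $b$ is independent of $\mathbf W$. The integer $\ell$ is fixed. The real function $\rho$ and the law of $b$ may depend on $k$. Taking $\ell=2$ covers optical features followed by any bounded detector response, such as saturation and quantization. The *Gaussian feature* of variance $\sigma^2$ is $\sqrt2\cos(\sigma\mathbf w^T\mathbf a+b)$, with $b$ uniform on $[0,2\pi]$.

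Let $\kappa(a,a')=\mathbb E\,\xi(a)\xi(a')$. In the Gaussian case $\kappa=e^{-\sigma^2\|a-a'\|^2}$. Define
$$K(U,V)=\mathbb E_{P_U\otimes P_V}\kappa,\qquad \mathrm{MMD}^2=K(U,U)+K(V,V)-2K(U,V).$$
With $m$ independent features, set
$$\mathbf f_U=m^{-1/2}\big(\mathbb E_{P_U}\xi_j\big)_{j=1}^m,\qquad T_m=\frac{\|\mathbf f_U-\mathbf f_V\|^2}{\mathrm{MMD}^2}.$$
Then $\mathbb ET_m=1$, and a relative guarantee means that $T_m\to1$ in probability. We use exact averages ($s=\infty$) to isolate the role of $m$. Using $s$ samples perturbs $\mathbf f_U$ by a vector of mean squared norm at most $4/s$.

Throughout, the models are fixed and $k$ is large. Constants may depend on the models but not on $k$ or $m$.

## 3. Random features on large graphlets

### 3.1. The size of the MMD

For distinct models, define
$$\gamma=\min\{2|H|-v(H):\Delta(H)\ne0\}.$$

**Theorem 1.** *Let $U,V$ be distinct block models.*

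1. *Every projection feature has $\mathrm{MMD}^2\le Ck^{-\gamma}$, where $C$ depends only on $U,V,\ell$.*
2. *Gaussian features with $\sigma^2=k^{-2}$ have $\mathrm{MMD}^2\ge ck^{-\gamma}$ and $\operatorname{Var}T_m\le C/m$.*
3. *If both models are $p$-regular, then $\gamma\ge3$. If they also have the same spectrum, then $\gamma\ge6$.*

*Proof.* See Appendix A. ∎

Thus, when $\gamma>0$, enlarging the graphlets eventually drives the MMD to zero, whatever the bandwidth or detector. In contrast, one permutation-invariant feature has MMD tending to 1: threshold the density of a graph $H$ with $\Delta(H)\ne0$.

At $\sigma^2=k^{-2}$, the bound of [1] gives a vanishing relative error for $m,s\gg k^{2\gamma}$. Part 2 lowers this requirement to $m\gg1$ and $s\gg k^\gamma$.

### 3.2. A threshold for the Gaussian kernel

From now on, the features are Gaussian, $k\sigma^2\to\beta\in(0,\infty)$, and $U,V$ are $p$-regular with label laws $\mu,\nu$. On pairs of labels, let $\pi_0=\mu\otimes\nu$ and
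$$h=2\,\bar U\otimes\bar V-(1-2p)(\bar U\otimes\mathbf 1+\mathbf 1\otimes\bar V),\tag{1}$$
where $\mathbf 1$ is the all-ones matrix. With $\langle\pi,h\pi\rangle=\sum_{z,z'}\pi(z)h(z,z')\pi(z')$, define
$$G_\beta(\pi)=\tfrac\beta2\langle\pi,h\pi\rangle-\mathrm{KL}(\pi\|\pi_0),\qquad \Phi_\beta(U,V)=\max_\pi G_\beta(\pi).\tag{2}$$
The maximum is over all distributions on pairs of labels.

As a function of $\beta$, $\Phi_\beta(U,U)$ is convex, nonnegative and zero at $0$. It therefore vanishes up to some value $\beta_c(U)$ and is positive beyond it. Pinsker's inequality gives $\beta_c(U)>0$. Expanding (2) at $\pi_0$ gives $\beta_c(U)\le1/(2\lambda^2)$ for every $\lambda$ in the spectrum. Set
$$\beta_*=\min\{\beta_c(U),\beta_c(V)\},\qquad \cos_k=\frac{K(U,V)}{\sqrt{K(U,U)K(V,V)}}.$$

**Theorem 2.** *In this setting, $k^{-1}\log K(U,V)\to\Phi_\beta(U,V)-\beta p(1-p)$. Moreover:*

1. *If $\beta<\beta_*$, then*
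$$\cos_k\to\exp\Big(-\sum_{j\ge3}\frac{(2\beta)^j}{4j}\big(\operatorname{tr}\bar U^j-\operatorname{tr}\bar V^j\big)^2\Big)>0.\tag{3}$$
2. *Let $\beta>\beta_*$. If $\beta<\max\{\beta_c(U),\beta_c(V)\}$, or if $U,V$ are distinct two-community models, then $\cos_k\le e^{-ck}$ for some $c>0$.*

*Proof.* See Appendix B. ∎

The Gaussian kernel is characteristic for every $k$. Nevertheless, below $\beta_*$ its normalized limit retains only the spectrum.

### 3.3. The number of random features

**Theorem 3.** *In the setting of Theorem 2, let $m=m(k)$.*

1. *If $\beta<\beta_*$ and the spectra of $U,V$ differ, then $T_m\to1$ in probability whenever $m\to\infty$.*
2. *Let $\beta>\beta_*$, and let $U,V$ be distinct unbalanced two-community models. There is $c>0$ such that, for $m\le e^{ck}$,*
$$\mathbb P\big(T_m\le e^{-ck}\big)\ge1-2e^{-ck}.$$
3. *Let $U,V$ be two-community models with the same $\lambda>0$ and with $p\le\frac12$, where $U$ is unbalanced and $V$ is balanced. There is $\beta_1>\beta_*$ such that, for every $\beta\in(\beta_*,\beta_1)$ and some $c=c(\beta)>0$,*
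$$\cos_k\to0,\qquad\frac{\langle\mathbf f_U,\mathbf f_V\rangle}{\|\mathbf f_U\|\,\|\mathbf f_V\|}\to1\ \text{ in probability},$$
*whenever $m\to\infty$ and $m\le e^{ck}$.*

*Proof.* See Appendix C. ∎

The failure above $\beta_*$ occurs because the kernel is carried by exponentially rare frequencies, whose row sums are unusually small. Part 3 shows that normalizing the embeddings does not repair it. In Part 2, the bound of [1] shows that $e^{Ck}$ features suffice for a large enough $C$, so the exponential order is exact. Table 1 compares the regimes.

| Variance $\sigma^2$ | $\mathrm{MMD}^2$ | $m$ given by [1] | $m$ needed |
|---|---|---|---|
| $k^{-2}$ | $\Theta(k^{-3})$ | $m\gg k^6$ | any $m\to\infty$ |
| $\beta/k$, $\ \beta<\beta_*$ | $e^{-\Theta(k)}$ | $e^{\Theta(k)}$ | any $m\to\infty$ |
| $\beta/k$, $\ \beta>\beta_*$ | $e^{-\Theta(k)}$ | $e^{\Theta(k)}$ | $e^{\Theta(k)}$ |

**Table 1.** Features needed for $T_m\to1$, for unbalanced two-community models with the same $p$ and different $\lambda$.

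## 4. Examples

**Equal communities.** The synthetic experiment of [1] uses $q=6$ equal communities. For general $q$, we have $\bar U=\lambda(q1_{x=y}-1)$ with $\lambda=(p_{in}-p_{out})/q$, and $\operatorname{tr}\bar U^j=(q-1)\lambda^j$. Two such models with the same $p,q$ and different $\lambda>0$ have different triangle densities, so $\gamma=3$.

For the pair $(U,U)$, the quantity $\langle\pi,h\pi\rangle/\lambda$ is nondecreasing in $\lambda$. Hence $\lambda\beta_c$ is nonincreasing, and the two thresholds differ. The limit of $\cos_k$ is therefore positive below $\beta_*$ and zero on an interval above it.

**An all-or-nothing pair.** Take two-community models with the same $p,\lambda$ and different $R$. For the four-cycle with a chord, $t(H,\bar U)=\lambda^5(R-1)^2/R$. So $4$-graphlets separate the models, and $\gamma=6$. Yet $\cos_k\to1$ for every $\beta<\beta_*$, while $\cos_k\to0$ for every $\beta>\beta_*$.

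**Large exponents.** Fix an even $n\ge4$ and a small $\lambda>0$. Let $g$ and $g'$ be $\mathrm{Bin}(n,\frac12)$ variables conditioned to be even and odd respectively, minus $n/2$. Their moments agree below order $n$ and differ at order $n$. Take $\bar U=\lambda g\otimes g$ and $\bar V=\lambda g'\otimes g'$. Since $t(H,\bar U)=\lambda^{|H|}\prod_i\mathbb Eg^{\deg i}$, the graph $K_{2,n}$ separates the models, and no graph of maximum degree below $n$ does. Thus $\gamma\ge n-1$.

## 5. Conclusion

On block models, the guarantee of [1] can be made relative at the optimal bandwidth, with a number of features that does not depend on $k$. For regular models with different spectra, any $m\to\infty$ also suffices at $\sigma^2=\beta/k$ when $\beta<\beta_*$. Unbalanced two-community models show that this range cannot be extended.

These results are asymptotic in $k$, and do not predict the accuracies measured in [1] for $k\le7$. They do not cover random walk sampling. The number of features needed above $\beta_*$ for balanced models also remains open.

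## Appendix A. Proof of Theorem 1

For Gaussian features, write $\sigma\mathbf w^T\mathbf a=\langle\omega,a\rangle$ with $\omega\sim\mathcal N(0,2\sigma^2I_D)$, and let $\psi_U(\omega)=\mathbb E_{P_U}e^{i\langle\omega,a\rangle}$. Then $\|\mathbf f_U-\mathbf f_V\|^2$ is the mean of $m$ independent copies of
$$Y=2\big(\operatorname{Re}\,e^{ib}(\psi_U-\psi_V)(\omega)\big)^2\le2|\psi_U-\psi_V|^2.\tag{4}$$
We need a hypercontractive estimate, obtained by the usual tensorization [14].

**Lemma 1.** *Let $\phi_0,\phi_1$ be orthonormal complex functions of one coordinate of $\omega$, with $|\phi_0|\le B$, $\|\phi_1\|_4\le B$ and $\||\phi_0|^2-1\|_2\le B/k$. Put $\phi_H=\prod_{e\in H}\phi_1(\omega_e)\prod_{e\notin H}\phi_0(\omega_e)$. There is $C=C(B)$ such that, for all coefficients $c_H$,*
$$\Big\|\sum_Hc_H\phi_H\Big\|_4^2\le C\sum_HC^{|H|}|c_H|^2.$$

*Proof.* We have $\mathbb E|\phi_0|^4=1+O(k^{-2})$. By orthogonality, $\mathbb E|\phi_0|^2\overline{\phi_0}\phi_1=O(1/k)$. Expanding the fourth power and using $|x|^3|y|/k\le|x|^4/k^2+|x|^2|y|^2$ gives
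$$\mathbb E|x\phi_0+y\phi_1|^4\le(1+C/k^2)(|x|^2+C|y|^2)^2.$$
If $x,y$ are functions of the other coordinates, Minkowski's inequality yields
$$\|x\phi_0+y\phi_1\|_4^2\le(1+C/k^2)^{1/2}(\|x\|_4^2+C\|y\|_4^2).$$
Iterate over the $D\le k^2$ coordinates. ∎

**Step 1: reduction to polynomials.** Part 1 is trivial if $\gamma=0$. Otherwise the models have the same edge density $p$, and $0<p<1$ because they are distinct. Let
$$\Sigma=\frac1D\sum_e\begin{pmatrix}a_e&a_ea'_e\\a_ea'_e&a'_e\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}p&p^2\\p^2&p\end{pmatrix}.$$
The vector $(\mathbf W\mathbf a,\mathbf W\mathbf a')/\sqrt{2D}$ is Gaussian with covariance $\Sigma\otimes I_\ell$. So $\kappa=\Gamma(\Sigma)$, where $\Gamma$ integrates a function bounded by $4$ against this Gaussian law.

Near the positive definite matrix $\Sigma_0$, each derivative in $\Sigma$ of the Gaussian density is bounded in $L^1$. Hence the Taylor polynomial $P$ of $\Gamma$ at $\Sigma_0$, of degree $2\gamma$, has coefficients bounded independently of the feature. Since $|\Gamma|\le4$, for all attainable $\Sigma$,
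$$|\Gamma(\Sigma)-P(\Sigma)|\le C\|\Sigma-\Sigma_0\|^{2\gamma+1}.$$

Under each of the four product laws in the MMD, $\mathbb E\Sigma=\Sigma_0$. One label changes $\Sigma$ by $O(1/k)$, and one edge variable changes it by $O(1/D)$. By the bounded differences inequality, the remainder has expectation $O(k^{-\gamma-1/2})$.

**Step 2: the upper bound.** A monomial of degree $j\le2\gamma$ in the entries of $\Sigma$ is an average, over all tuples $(e_1,\dots,e_j)$, of terms $\prod_{e\in S}a_e\prod_{e\in S'}a'_e$ with $S,S'\subset\{e_1,\dots,e_j\}$. The integral of such a term against $(P_U-P_V)^{\otimes2}$ is $\Delta(S)\Delta(S')$. This vanishes unless $2|S|-v(S)\ge\gamma$.

The proportion of tuples containing a copy of a given $S$ is $O(k^{v(S)}D^{-|S|})$, and only finitely many isomorphism types occur. Each monomial thus contributes $O(k^{-\gamma})$. This proves Part 1.

**Step 3: a minimal pattern.** Among the graphs attaining $\gamma$, choose $H_0$ with the fewest edges. Deleting an edge cannot increase $2|H|-v(H)$, so $\Delta$ vanishes on every proper subgraph of $H_0$. Expanding the product gives, for every constant $x$,
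$$t(H_0,U-x)-t(H_0,V-x)=\Delta(H_0)\ne0.\tag{5}$$
Also, $H_0$ is connected, because $t$ is multiplicative over components.

For $p$-regular models, $t(H,\bar U)=0$ whenever $H$ has a leaf. So $H_0$ has minimum degree at least 2, and $\gamma\ge v(H_0)\ge3$. On a $j$-cycle, $t(H,\bar U)=\operatorname{tr}\bar U^j$. If the spectra agree, $H_0$ is therefore not a cycle. Then $|H_0|\ge v(H_0)+1$ and $v(H_0)\ge4$, which gives $\gamma\ge6$. This proves Part 3.

**Step 4: Gaussian features.** Put $\vartheta=(1-e^{-\sigma^2})/2$ and $\chi_e=2a_e-1$. Then $\kappa=\prod_e(1-\vartheta+\vartheta\chi_e\chi'_e)$, so
$$\mathrm{MMD}^2=\sum_H\vartheta^{|H|}(1-\vartheta)^{D-|H|}\,d(H)^2,\tag{6}$$
where $H$ ranges over edge sets on the $k$ nodes and $d(H)=t(H,2U-1)-t(H,2V-1)$. By (5), $d(H_0)\ne0$. For $\sigma^2=k^{-2}$, the copies of $H_0$ contribute at least $ck^{-\gamma}$.

For the variance, use
$$e^{i\omega_ea_e}=e^{i\omega_e/2}\big(\cos(\omega_e/2)+i\chi_e\sin(\omega_e/2)\big).$$
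Lemma 1 applies to $\phi_0=\cos(\omega_e/2)/\sqrt{1-\vartheta}$ and $\phi_1=i\sin(\omega_e/2)/\sqrt\vartheta$. It gives
$$\|\psi_U-\psi_V\|_4^2\le C\sum_H(C\vartheta)^{|H|}d(H)^2.$$
Up to the bounded factor $(1-C\vartheta)^{-D}$, this sum is at most (6) with $C\vartheta$ in place of $\vartheta$. That is the squared MMD at another bandwidth, so it is $O(k^{-\gamma})$ by Part 1. Hence $\mathbb EY^2=O(\mathrm{MMD}^4)$, which proves Part 2. ∎

## Appendix B. Proof of Theorem 2

**Step 1: a mean-field model.** Let $z_i=(x_i,y_i)$ be the labels of node $i$ in the two graphlets, and let $L$ be the empirical law of the $z_i$. Given the labels, the graphlets differ at $ij$ with probability $2p(1-p)-h(z_i,z_j)$. Put
$$\kappa_0=1-2p(1-p)(1-e^{-\sigma^2}),\qquad\tau=(1-e^{-\sigma^2})/\kappa_0,\qquad K_0=\kappa_0^D.$$
Then $k\tau\to\beta$, $\ k^{-1}\log K_0\to-\beta p(1-p)$, and
$$\mathbb E[\kappa\mid\text{labels}]=K_0M,\qquad M=\prod_{i<j}\big(1+\tau h(z_i,z_j)\big).\tag{7}$$

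**Lemma 2.** *Let $h$ be any symmetric matrix with $h\pi_0=0$, and let $\theta$ range over its eigenvalues on $L^2(\pi_0)$. Define $G_\beta$ and $M$ by (2) and (7).*

*(a) We have $k^{-1}\log\mathbb EM\to\max G_\beta$. For closed $\mathcal C$, $\ \limsup k^{-1}\log\mathbb E[M1_{L\in\mathcal C}]\le\max_{\mathcal C}G_\beta$.*

*(b) $M$ converges in law to a variable $M_\infty$ whose law depends only on $\beta$ and the nonzero $\theta$. Suppose that $G_{\beta'}\le0$ on a neighborhood $\mathcal C$ of $\pi_0$, for some $\beta'>\beta$. Then $\beta\theta<1$ for all $\theta$, and*
$$\mathbb E[M1_{L\in\mathcal C}]\to\mathbb EM_\infty=\exp\sum_\theta\Lambda(\beta\theta),\qquad\Lambda(x)=-\tfrac12\log(1-x)-\tfrac x2-\tfrac{x^2}4.$$

*Proof.* Uniformly in the labels,
$$\log M=\frac{k^2\tau}2\langle L,hL\rangle-\frac\tau2\sum_ih(z_i,z_i)-\frac{\tau^2}2\sum_{i<j}h(z_i,z_j)^2+O(1/k).$$
All terms after the first are bounded. There are polynomially many values $\pi$ of $L$, they become dense, and each has probability $e^{-k\mathrm{KL}(\pi\|\pi_0)+O(\log k)}$. This gives (a).

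By the central limit theorem and the law of large numbers, $\log M$ converges in law to $\frac\beta2\sum_\theta\theta(Z_\theta^2-1)-\frac{\beta^2}4\sum_\theta\theta^2$, with independent standard normal $Z_\theta$. Expanding $G_{\beta'}\le0$ at $\pi_0$ gives $\beta'\theta\le1$, and the formula for $\mathbb EM_\infty$ follows.

On $\{L\in\mathcal C\}$ we have $M\le C\exp\big(\frac{k\tau}{\beta'}\,k\,\mathrm{KL}(L\|\pi_0)\big)$. On an alphabet of size $n$, for $0\le x<1$, one has $\mathbb Ee^{xk\mathrm{KL}(L\|\pi_0)}\le(1-x)^{-(n-1)}$ [15]. So $M1_{L\in\mathcal C}$ has a bounded moment of some order above 1. Since $\mathbb P(L\in\mathcal C)\to1$, its expectation converges to $\mathbb EM_\infty$. ∎

Lemma 2(a) proves the first assertion of the theorem. The Cauchy–Schwarz inequality for $K$ then gives, for every $\beta$,
$$2\Phi_\beta(U,V)\le\Phi_\beta(U,U)+\Phi_\beta(V,V).\tag{8}$$
Part 2 amounts to strictness in (8).

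**Step 2: below the threshold.** If $\beta<\beta_*$, then by (8) Lemma 2(b) applies to all three pairs of models, with $\mathcal C$ the whole simplex. Let $\lambda,\lambda'$ range over the two spectra. The three terms of (1) act on orthogonal subspaces, with eigenvalues $2\lambda\lambda'$, $-(1-2p)\lambda$ and $-(1-2p)\lambda'$.

The last two families cancel in $\cos_k$. Since $2\beta\lambda^2<1$ and $2\beta\lambda'^2<1$, we may expand $\Lambda(x)=\sum_{j\ge3}x^j/(2j)$ on the first family. This gives (3).

**Step 3: an expansion over patterns.** Put $\tau_1=(1-2p)\tau$ and $\tau_2=2\tau-\tau_1^2>0$. Write $\bar U_e=\bar U(x_i,x_j)$ for $e=ij$, and likewise $\bar V_e$. Each factor of $M$ equals $(1-\tau_1\bar U_e)(1-\tau_1\bar V_e)+\tau_2\bar U_e\bar V_e$. Hence
$$\frac{K(U,V)}{K_0}=\sum_Hu_Hv_H,\qquad u_H=\tau_2^{|H|/2}\,\mathbb E\prod_{e\in H}\bar U_e\prod_{e\notin H}(1-\tau_1\bar U_e),\tag{9}$$
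with $v_H$ defined in the same way from $V$.

For $r>0$, let $h^{(r)}$ be (1) with its first term multiplied by $r$, and let $\Phi^{(r)}_\beta$ be the corresponding maximum. For the pair $(U,U)$,
$$\sum_Hr^{|H|}u_H^2=\mathbb E\prod_{i<j}\big(1+\tau h^{(r)}(z_i,z_j)+O(k^{-2})\big).\tag{10}$$
The error terms change the product by a bounded factor.

Suppose that $\beta<\beta'<\beta''<\beta_c(U)$. Then $\frac{\beta'}2\langle\pi,h\pi\rangle\le\frac{\beta'}{\beta''}\mathrm{KL}(\pi\|\pi_0)$. Pinsker's inequality also gives $|\langle\pi,(\bar U\otimes\bar U)\pi\rangle|\le2\,\mathrm{KL}(\pi\|\pi_0)$. So $\Phi^{(r)}_{\beta'}(U,U)=0$ for some $r>1$. By Lemma 2(b),
$$\beta<\beta_c(U)\quad\Longrightarrow\quad\sum_Hr^{|H|}u_H^2=O(1)\ \text{ for some }r>1.\tag{11}$$

**Step 4: between two thresholds.** Let $\alpha,\alpha'$ be the marginals of $\pi$. The objective defining $\Phi_\beta^{(r)}(U,V)$ is
$$\beta rQ(\pi)-I(\pi)+J_U(\alpha)+J_V(\alpha'),$$
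where $Q(\pi)=\langle\pi,(\bar U\otimes\bar V)\pi\rangle$, $\ I(\pi)=\mathrm{KL}(\pi\|\alpha\otimes\alpha')$, and
$$J_U(\alpha)=-\tfrac\beta2(1-2p)\langle\alpha,\bar U\alpha\rangle-\mathrm{KL}(\alpha\|\mu).$$
Testing $\alpha\otimes\alpha$ gives $\Phi_\beta^{(r)}(U,U)\ge2J_U(\alpha)+\beta r\langle\alpha,\bar U\alpha\rangle^2$. If the last term is zero, then $J_U(\alpha)\le0$. Therefore
$$2J_U(\alpha)\le\Phi_\beta^{(r)}(U,U),\ \text{ strictly if }\ \Phi_\beta^{(r)}(U,U)>0.\tag{12}$$

Suppose that $\beta_c(U)<\beta<\beta_c(V)$, and take $r>1$ from (11) for $V$. Apply Cauchy–Schwarz to (9) with weights $r^{\mp|H|}$. By (10) and Lemma 2(a),
$$2\Phi_\beta(U,V)\le\Phi_\beta^{(1/r)}(U,U).$$
If the right side is zero, it is less than $\Phi_\beta(U,U)$. If it is positive, its maximizer has $Q>0$ by (12), so it is again less than $\Phi_\beta(U,U)$. Thus (8) is strict.

**Step 5: two communities.** Let $\beta>\beta_*$, and let $\pi$ maximize $G_\beta$ for $(U,V)$. It has full support, because $x\log x$ has slope $-\infty$ at zero. If $Q(\pi)\le0$, then (12) makes (8) strict.

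Otherwise $\bar U=\pm f\otimes f$ and $\bar V=\pm f'\otimes f'$ with the same sign, and $Q(\pi)=(\mathbb E_\pi ff')^2$. Changing the sign of $f'$ if needed, we have $\zeta=2\beta\,\mathbb E_\pi ff'>0$. We linearize the square, as in Gromov–Wasserstein duality [16, 17]. Identify labels with their values under $f,f'$, and set
$$\Psi(\alpha,\alpha')=\max_{\tilde\pi}\big\{\zeta\,\mathbb E_{\tilde\pi}[xy]-I(\tilde\pi)\big\}-\frac{\zeta^2}{4\beta},$$
where $\tilde\pi$ ranges over couplings of $\alpha,\alpha'$. We have $\beta x^2\ge\zeta x-\zeta^2/(4\beta)$, with equality at $x=\mathbb E_\pi ff'$. Hence
$$\Phi_\beta(U,U)+\Phi_\beta(V,V)-2\Phi_\beta(U,V)\ge\Psi(\alpha,\alpha)+\Psi(\alpha',\alpha')-2\Psi(\alpha,\alpha').$$

The right side is twice the Sinkhorn divergence for the cost $\zeta(x-y)^2/2$ and regularization 1. By [18, Theorem 1], this divergence is positive between different probability measures on a compact interval. If $\alpha=\alpha'$, full support implies that $f$ and $f'$ take the same two values. Both are centered under their label laws, so the models coincide. This is excluded, and (8) is strict. ∎

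## Appendix C. Proof of Theorem 3

**Step 1: below the threshold.** Define
$$\phi_0=\frac{1-p+pe^{i\omega_e}}{\sqrt{\kappa_0}},\qquad\phi_1=\frac{e^{i\omega_e}-1+\tau_1\sqrt{\kappa_0}\,\phi_0}{\sqrt{\kappa_0\tau_2}}.$$
Using $\mathbb Ee^{i\omega_e}=e^{-\sigma^2}$, one checks that these functions are orthonormal. They satisfy the hypotheses of Lemma 1, because $\kappa_0|\phi_0|^2=1-2p(1-p)(1-\cos\omega_e)$ and $|\phi_1|\le C(1+\sqrt k|\omega_e|)$.

Given the labels, $\mathbb Ee^{i\omega_ea_e}=\sqrt{\kappa_0}\,[(1-\tau_1\bar U_e)\phi_0+\sqrt{\tau_2}\,\bar U_e\phi_1]$. Therefore
$$\psi_U/\sqrt{K_0}=\sum_Hu_H\phi_H.$$
Let $\beta<\beta_c(U)$. By (11), the part with $|H|>n$ has squared $L^2$ norm $O(r^{-n})$, uniformly in $k$. For fixed $n$, the remaining part is bounded in $L^4$ by Lemma 1. So $|\psi_U|^2/K_0$ is uniformly integrable.

If $\beta<\beta_*$, it follows from (4) that $Y/K_0$ is uniformly integrable. Power sums of orders $j\ge3$ determine the spectrum, so different spectra make the limit in (3) less than 1. The three ratios $K/K_0$ have positive limits, and hence $\mathrm{MMD}^2\ge cK_0$. The weak law of large numbers for uniformly integrable arrays now proves Part 1.

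**Step 2: ordered states have uneven degrees.** For the pair $(U,U)$, define the continuous function
$$N(\pi)=\sum_{x,y}\pi(x,y)\big((\bar U\alpha)(x)-(\bar U\alpha')(y)\big)^2.$$

**Lemma 3.** *If $U$ is an unbalanced two-community model, every maximizer $\pi\ne\pi_0$ of $G_\beta$ has $N(\pi)>0$.*

*Proof.* A maximizer has full support and satisfies $\pi\propto\pi_0e^{\beta h\pi}$. If $N(\pi)=0$, then $\bar U\alpha$ and $\bar U\alpha'$ are constant. They have $\mu$-mean zero, so they vanish, and $\alpha=\alpha'=\mu$.

It follows that $\pi(x,y)\propto\mu(x)\mu(y)e^{\zeta g(x)g(y)}$ for some $\zeta\ne0$. The condition $\alpha=\mu$ then reads
$$\tfrac1Re^{\zeta R}+\big(1-\tfrac1R\big)e^{-\zeta}=e^{\zeta/R}.$$
For $R>1$, this contradicts the strict convexity of the exponential. ∎

**Step 3: uneven degrees require rare frequencies.** As in lower bounds for importance sampling [19], we exhibit a typical event that carries little of the expectation.

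Let $\mathbf B$ be the $k\times D$ node–edge incidence matrix. It has rank $k$ and $\|\mathbf B\|^2\le2k$. Let $\Pi$ be the projection onto its row space. Then $X=\|\Pi\omega\|^2/(2\sigma^2)$ has law $\chi^2_k$. The event $E_\delta=\{X>(1-\delta)k\}$ fails with probability at most $e^{-\delta^2k/4}$.

For a closed set $\mathcal A$ of label laws, let $\psi^{\mathcal A}$ be $\psi_U$ with the expectation restricted to samples whose empirical label law lies in $\mathcal A$.

**Lemma 4.** *Fix $n_0,\beta_0>0$. For every small enough $\delta>0$, then every small enough $\varepsilon>0$, and all $\beta\ge\beta_0$,*
$$\limsup_k\frac1k\log\frac{\mathbb E[|\psi^{\mathcal A}|^21_{E_\delta}]}{K_0}\le\max\Big\{\Phi_\beta(U,U)-\varepsilon,\ \ 3\varepsilon+\max_{\substack{\alpha,\alpha'\in\mathcal A\\N(\pi)\le n_0}}G_\beta(\pi)\Big\}.\tag{13}$$

*Proof.* Take $\delta<\min\{1,\beta_0n_0/8\}$ and $0<\eta\le\delta/2$. Bound $1_{E_\delta}$ by $e^{\eta(X-(1-\delta)k)/2}$ and integrate over $\omega$. Since $(1-\eta)^{-k/2}e^{-\eta(1-\delta)k/2}\le e^{3\eta\delta k/4}$, we obtain
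$$\mathbb E[|\psi^{\mathcal A}|^21_{E_\delta}]\le e^{3\eta\delta k/4}\,\mathbb E\Big[1_{\alpha,\alpha'\in\mathcal A}\,\kappa(a,a')\,e^{-\eta\sigma^2\|\Pi(a-a')\|^2}\Big].\tag{14}$$
Here $a,a'\sim P_U$ are independent, and $\alpha,\alpha'$ are the marginals of $L$.

Condition on the labels, and reweight the edges by the density $\kappa/(K_0M)$. The pairs $(a_e,a'_e)$ remain independent, and each of their laws changes by $O(1/k)$. So the $i$th entry of $\mathbf B(a-a')$ has mean
$$k\big((\bar U\alpha)(x_i)-(\bar U\alpha')(y_i)\big)+O(1).$$
By Hoeffding's inequality, all entries lie within $k\sqrt{n_0}/2$ of these leading terms, except with probability $e^{-c'k}$. The constant $c'$ depends only on $n_0$.

If $N(L)\ge n_0$, then outside this exceptional event $\|\mathbf B(a-a')\|^2\ge k^3n_0/4$, and so $\sigma^2\|\Pi(a-a')\|^2\ge\delta k$. For $\eta\delta\le c'$, the last factor in (14) thus has reweighted mean at most $2e^{-\eta\delta k}$. If $N(L)<n_0$, we bound that factor by 1. Lemma 2(a) now gives (13) with $\varepsilon=\eta\delta/4$. ∎

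**Step 4: the exponential lower bound.** Let $U,V$ be as in Part 2, and put $K_{\max}=\max\{K(U,U),K(V,V)\}$. Theorem 2 gives $\mathrm{MMD}^2\ge(1-o(1))K_{\max}$.

Suppose that $\Phi_\beta(U,U)>0$. By Lemma 3 and compactness, some $n_0>0$ satisfies $N>n_0$ on all maximizers. Apply Lemma 4 with $\mathcal A$ the whole simplex. For small $\varepsilon$, the right side of (13) is less than $\Phi_\beta(U,U)$. So $\mathbb E[|\psi_U|^21_{E_\delta}]/K_{\max}$ is exponentially small.

If instead $\Phi_\beta(U,U)=0$, then $\Phi_\beta(V,V)>0$, and $\mathbb E|\psi_U|^2/K_{\max}$ is already exponentially small. The same argument applies to $V$, with a common $\delta$. By (4), for some $c\in(0,\delta^2/8)$,
$$\mathbb E[Y1_{E_\delta}]\le e^{-2ck}\,\mathrm{MMD}^2.$$
If $m\le e^{ck}$, all $m$ frequencies lie in $E_\delta$, except with probability $e^{-ck}$. Markov's inequality completes Part 2.

**Step 5: the thresholds in Part 3.** For the balanced model $V$, we have $|g|=1$ and $(1-2p)\lambda\ge0$. Pinsker's inequality gives $G_\beta\le(2\beta\lambda^2-1)\mathrm{KL}(\pi\|\pi_0)$. Hence $\beta_c(V)=1/(2\lambda^2)$.

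Now consider $(U,U)$ at $\beta_0=\beta_c(U)$, where $G_{\beta_0}\le0$. The eigenfunctions to consider are $g\otimes g$, $g\otimes1$ and $1\otimes g$. Each has unit variance and positive third moment. For such an eigenfunction $f$, with eigenvalue $\theta$,
$$G_{\beta_0}\big((1+xf)\pi_0\big)=\tfrac12(\beta_0\theta-1)x^2+\tfrac16x^3\,\mathbb Ef^3+O(x^4).$$
So $\beta_0\theta<1$ for every eigenvalue. In particular, $\beta_*=\beta_0<\beta_c(V)$. Moreover, $G_\beta\le0$ on a fixed open neighborhood of $\pi_0$ for all $\beta$ close to $\beta_0$.

Outside this neighborhood, Lemma 3 gives $G_{\beta_0}<0$ on the couplings of $(\mu,\mu)$, since $N$ vanishes on them. By compactness, there are $\varepsilon_0>0$ and $\beta_2\in(\beta_0,\beta_c(V))$ such that $G_{\beta_2}(\pi)\le0$ whenever both marginals of $\pi$ are within $\varepsilon_0$ of $\mu$ in $\ell^1$.

**Step 6: parallel embeddings.** Let $\mathcal A=\{\alpha:\|\alpha-\mu\|_1\ge\varepsilon_0\}$, and split $\psi_U=\psi'+\psi^{\mathcal A}$.

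The three pairs of models give the same nonzero eigenvalues of $h$, and hence the same $M_\infty$. For $\beta<\beta_2$, Lemma 2(b) shows that $\|\psi'\|_2^2/K_0$ and $\|\psi_V\|_2^2/K_0$ both tend to $\mathbb EM_\infty$. The cross term is $\langle\psi',\psi_V\rangle/K_0=\mathbb E[M1_{\alpha\notin\mathcal A}]$. By Fatou's lemma, its lower limit is at least $\mathbb EM_\infty$. Therefore
$$\|\psi'-\psi_V\|_2^2=o(K_0).$$

By Lemma 3 and compactness, we can choose $n_0$ so that the inner maximum in (13) is negative at $\beta_0$. Since $\Phi_{\beta_0}(U,U)=0$, the whole right side is negative for small $\varepsilon$. By continuity it stays negative on $(\beta_0,\beta_1)$, for some $\beta_1\in(\beta_0,\beta_2)$. On this interval, $\mathbb E[|\psi^{\mathcal A}|^21_{E_\delta}]=o(K_0)$, and so $\mathbb E[Y1_{E_\delta}]=o(K_0)$.

For $m\le e^{\delta^2k/8}$, all frequencies lie in $E_\delta$ with probability tending to 1. Thus $\|\mathbf f_U-\mathbf f_V\|^2/K_0\to0$ in probability. When $m\to\infty$, Step 1 applied to $V$ gives $\|\mathbf f_V\|^2/K_0\to\mathbb EM_\infty>0$ in probability. The cosine between $\mathbf f_U$ and $\mathbf f_V$ therefore tends to 1, while $\cos_k\to0$ by Theorem 2. ∎
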